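# A Short Proof of the Decomposition Theorem for Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the theorem behind Zhang's (1998a) reduction of influence diagram evaluation to Bayesian network inference. The theorem splits a diagram into a tail, where the last decision is optimized, and a body, where the remaining decisions are optimized. We derive all three of its assertions from one identity, which gives the expected utility of an arbitrary policy. The proof uses the distributive law and the fact that conditional probabilities sum to one. It needs no arc reversals, no conditional independence theory and no positivity assumption.

## 1 Introduction

An influence diagram (ID) describes a sequential decision problem by a directed acyclic graph (Howard and Matheson 1984). A Bayesian network (BN) does the same for a probability distribution (Pearl 1988). Many inference algorithms exist for BNs, so it is useful to express the search for an optimal policy as a series of BN queries.

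The first such reduction is due to Cooper (1988), and Shachter and Peot (1992) refined it. Zhang (1998a) obtained smaller queries by cutting the ID at the parents of its last decision node. His decomposition theorem says that the cut loses nothing. The conference paper states the theorem without proof. A longer version appeared as Zhang (1998b).

The obstacle is that the two sides of the cut can overlap. A hidden variable may affect both what is observed before the last decision and what is earned after it, and then it belongs to both sides. Earlier work on decomposition removes the overlap by arc reversals (Zhang, Qi and Poole 1993). Other treatments of the last decision use induction along an elimination order (Jensen *et al* 1994) or d-separation (Lauritzen and Nilsson 2001).

This paper leaves the overlap in place. We observe that the utility collected in the tail, minus Zhang's evaluation functional, has mean zero under every policy. After this substitution, the value of any policy is an expectation in the body, where the last decision can be optimized pointwise.

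Section 2 fixes notation. The theorem is stated and proved in Section 3, without appeal to any outside result. Section 4 applies the identity to all the decisions, and Section 5 works through an example. Section 6 compares the argument with earlier ones and credits its ingredients. Section 7 concludes.

## 2 Influence diagrams

An ID $\mathcal N$ is a finite directed acyclic graph whose nodes are *random*, *decision* or *value* nodes. Write $\pi_x$ for the set of parents of $x$, and $an(A)$ for the set $A$ together with all its ancestors. Each random or decision node $x$ takes values in a finite nonempty set $\Omega_x$. A random node carries a table $P(x|\pi_x)$ of conditional probabilities. A value node $v$ has no children and carries a utility function $f_v(\pi_v)$. Like Zhang, we take utilities to be non-negative, which can be arranged by adding constants.

The decision nodes $d_1,\dots,d_k$ lie in this order on a directed path (*regularity*), and $\{d_i\}\cup\pi_{d_i}\subseteq\pi_{d_j}$ whenever $i<j$ (*no-forgetting*). The last one, $d=d_k$, is the *tail decision node*.

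A *decision rule* for $d_i$ is a function $\delta_i$ from configurations of $\pi_{d_i}$ to $\Omega_{d_i}$. We regard it as the table that gives probability one to $d_i=\delta_i(\pi_{d_i})$. A *policy* $\Delta$ assigns a rule to every decision node. The product of all the tables is then a distribution $P_\Delta$ on the random and decision nodes, with expectation $E_\Delta$. The *expected value* of $\Delta$ is
$$E_\Delta[\mathcal N]=E_\Delta\Big[\sum_v f_v\Big].$$
A policy is *optimal* if it maximizes this quantity. A decision rule is optimal if it is part of an optimal policy.

*Cooper's transformation* makes a value node $v$ into a binary random node with
$$M_v\,P(v{=}1|\pi_v)=f_v(\pi_v),\qquad M_v=\max f_v. \tag{1}$$
If $M_v=0$, we take $P(v{=}1|\pi_v)=0$.

## 3 Decomposition theorem

The constructions in this section are those of Zhang (1998a). The first two subsections recall them and check that they are well defined. The third proves the theorem.

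### 3.1 Downstream and upstream sets

In the *moral graph* of $\mathcal N$, two nodes are adjacent if one is a parent of the other or if they have a common child. Delete $\pi_d$ from this graph. The connected component of $d$ is the *downstream set* $X_2$, and the other remaining nodes form the *upstream set* $X_1$. Let $\pi_{d,2}$ consist of the members of $\pi_d$ with a parent in $X_2$, and let $\pi_{d,1}=\pi_d\setminus\pi_{d,2}$. Write $V_1$ and $V_2$ for the sets of value nodes in $X_1$ and $X_2$. Every value node is in one of them.

**Proposition 1** *(1) No node of $X_1\cup\pi_{d,1}\cup\{d\}$ has a parent in $X_2$. (2) No node of $X_2\cup\pi_{d,2}$ has a parent in $X_1$. (3) Every decision node other than $d$ is in $\pi_{d,1}$.*

**Proof:** No moral edge joins $X_1$ to $X_2$. So no arc joins them, and no node has parents in both. Together with the definitions of $\pi_{d,1}$ and $\pi_{d,2}$, this gives (1) and (2). By no-forgetting, an earlier decision node lies in $\pi_d$ and so do all its parents, which gives (3). □

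### 3.2 Bodies and tails

The *tail* $\mathcal T$ is built as follows.

> Procedure tail($\mathcal N,d$):
> 1. Keep only the nodes in $\pi_d\cup X_2$.
> 2. Make each node of $\pi_{d,1}\cup\{d\}$ a root with the uniform distribution.
> 3. Apply Cooper's transformation to the nodes of $V_2$.

The nodes untouched by step 2 are random or value nodes, and they keep all their parents, by Proposition 1 (3) and (2). Hence $\mathcal T$ is a BN. Its *evaluation functional* is
$$e(\pi_d,d)=\sum_{v\in V_2}M_v\,P_{\mathcal T}(v{=}1|\pi_d,d). \tag{2}$$
Where $P_{\mathcal T}(\pi_d,d)=0$, give $e$ any non-negative value. Everything below holds for every such choice.

The *augmented body* $\mathcal B$ is built as follows.

> Procedure augBody($\mathcal N,d,e$):
> 1. Delete the nodes of $X_2\setminus an(\pi_{d,2})$.
> 2. Add a value node $u$ with parents $\pi_d$ and utility $f_u(\pi_d)=\max_a e(\pi_d,a)$, where $a$ ranges over $\Omega_d$.

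The nodes that survive step 1 form the set
$$K=X_1\cup\pi_{d,1}\cup an(\pi_{d,2}).$$
This set contains $\pi_d$. By Proposition 1 (1), it is *closed under taking parents*. By acyclicity it omits $d$, and it omits $V_2$ because value nodes have no children. Thus $\mathcal B$ is an ID with value nodes $V_1\cup\{u\}$, whose decision nodes $d_1,\dots,d_{k-1}$ have the same parents as in $\mathcal N$.

Consequently the policies for $\mathcal N$ are exactly the pairs $(\Delta_1,\delta)$, where $\Delta_1$ is a policy for $\mathcal B$ and $\delta$ is a rule for $d$. We write $P_{\Delta_1}$ and $E_{\Delta_1}$ for probability and expectation in $\mathcal B$.

### 3.3 Decomposition theorem

**Theorem 1** (Decomposition Theorem, Zhang 1998a) *Let $\delta^*(\pi_d)\in\arg\max_a e(\pi_d,a)$, with ties broken arbitrarily.*

1. *The rule $\delta^*$ is optimal for $d$.*
2. *For every policy $\Delta_1$ for $\mathcal B$, the policy $(\Delta_1,\delta^*)$ is optimal for $\mathcal N$ exactly when $\Delta_1$ is optimal for $\mathcal B$.*
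3. *$\mathcal N$ and $\mathcal B$ have equal optimal expected values.*

**Proof:** We show that every policy $\Delta=(\Delta_1,\delta)$ satisfies
$$E_\Delta[\mathcal N]=E_{\Delta_1}[\mathcal B]-E_{\Delta_1}\Big[\max_a e(\pi_d,a)-e(\pi_d,\delta(\pi_d))\Big]. \tag{3}$$
The subtracted term is non-negative, and it is zero for $\delta=\delta^*$. So (3) yields
$$E_{(\Delta_1,\delta)}[\mathcal N]\;\le\;E_{\Delta_1}[\mathcal B]\;=\;E_{(\Delta_1,\delta^*)}[\mathcal N]\qquad\text{for all }\Delta_1,\delta.$$
Maximizing over $\Delta_1$ and $\delta$ gives assertion 3. The equality then gives assertion 2, and taking $\Delta_1$ optimal gives assertion 1.

To prove (3), let $Y$ be the set of random nodes in $X_2$, and put
$$H=\prod_{x\in Y\cup\pi_{d,2}}P(x|\pi_x),\qquad U=\sum_{v\in V_2}f_v .$$
By Proposition 1, $H$ and $U$ are functions of $(\pi_d,d,Y)$.

*In the tail*, $P_{\mathcal T}(\pi_d,d,Y)$ is a positive constant times $H$. So (1) and (2) say that $e=\sum_Y HU/\sum_Y H$, or
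$$\sum_Y H\,(U-e)=0. \tag{4}$$
This also holds where $\sum_Y H=0$, since then every term is zero.

*In $\mathcal N$*, we have $P_\Delta=GH$, where $G$ is the product of the tables of the non-value nodes in $X_1\cup\pi_{d,1}\cup\{d\}$. By Proposition 1 (1), $G$ does not involve $Y$. Multiply (4) by $G$ and sum over the remaining variables. The result is $E_\Delta[U-e]=0$, and therefore
$$E_\Delta[\mathcal N]=E_\Delta\Big[\sum_{v\in V_1}f_v+e(\pi_d,\delta(\pi_d))\Big]. \tag{5}$$

*In the body* lie all the variables that appear inside this bracket. Sum the variables outside $K$ out of $P_\Delta$, children before parents. Since $K$ is closed under taking parents, each variable at its turn occurs only in its own table, which sums to one. What remains is $P_{\Delta_1}$. So $E_\Delta$ may be replaced by $E_{\Delta_1}$ on the right of (5). As $E_{\Delta_1}[\mathcal B]=E_{\Delta_1}[\sum_{v\in V_1}f_v+\max_a e(\pi_d,a)]$, this is (3). □

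## 4 Evaluating IDs

Identity (3) says more than the theorem, because it measures what a non-optimal rule loses. Put $\mathcal N_k=\mathcal N$. For $i=k,\dots,1$, let $e_i$ and $\mathcal N_{i-1}$ be the evaluation functional and the augmented body of $\mathcal N_i$ at $d_i$.

**Corollary 1** *Let $E^*$ be the optimal expected value of $\mathcal N$. For every policy $\Delta$,*
$$E^*-E_\Delta[\mathcal N]=\sum_{i=1}^k E_\Delta\Big[\max_a e_i(\pi_{d_i},a)-e_i(\pi_{d_i},d_i)\Big].$$
*In particular, $\Delta$ is optimal if and only if each $\delta_i$ maximizes $e_i$ at every configuration of $\pi_{d_i}$ that has positive probability under $\Delta$.*

**Proof:** Apply (3) to $\mathcal N_k,\dots,\mathcal N_1$ and add. The diagram $\mathcal N_0$ has no decisions, and its expected value is $E^*$ by assertion 3. The last paragraph of the proof above shows that the distribution in each successive body is a marginal of $P_\Delta$, so every loss term can be computed under $P_\Delta$. The second claim follows because the bracketed quantities are non-negative. □

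This is an ID form of the performance difference identity for Markov decision processes (Kakade and Langford 2002).

## 5 An example

The following ID has both an overlap and configurations of probability zero. A hidden bit $y$ is uniformly distributed. The decision $d_1\in\{0,1\}$ is whether to test it. The report $c$ has parents $y$ and $d_1$. If $d_1=0$, the report is blank. If $d_1=1$, it equals $y$ with probability $3/4$ and $1-y$ otherwise. The decision $d$ is a guess at $y$, made knowing $d_1$ and $c$. The value node $v_1$ pays 1 for not testing, and $v_2$ pays 8 for a correct guess.

Here $X_1=\{v_1\}$, $\pi_{d,1}=\{d_1\}$, $\pi_{d,2}=\{c\}$ and $X_2=\{y,d,v_2\}$. The bit $y$ is in both the tail and the body, and $H=P(y)P(c|y,d_1)$. By (4), $e=4$ when there is no test and the report is blank. After a test with a non-blank report, $e=6$ if $d=c$ and $e=2$ otherwise. The other configurations are impossible, and the values of $e$ there do not matter.

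In $\mathcal B$, not testing is worth $1+4=5$ and testing is worth 6. So it is optimal to test and follow the report. For the policy that tests and then always guesses 0, identity (3) gives $6-\frac12(6-2)=4$, which agrees with the direct value $8\cdot\frac12$.

## 6 Comparisons with previous proofs

### 6.1 Comparisons with decomposition arguments

Cutting an ID at $\pi_d$ goes back to stepwise-decomposable IDs (Zhang and Poole 1992). Zhang, Qi and Poole (1993) work with *smooth* diagrams, those in which $\pi_{d,2}$ is empty at every decision. They reach that case through a separate result, that a series of arc reversals produces an equivalent smooth diagram.

In the smooth case, $H$ is a conditional distribution of $Y$. Our proof never needs $H$ to be normalized, so the general case costs nothing extra. The overlap $Y\cap K$ is summed over in (4) and retained in the body, and the two steps do not interfere.

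The closest work is Zhang (1998b), the longer version of the paper that states the theorem. We have not been able to consult its proof. Our claim of greater simplicity therefore rests on the other comparisons in this section, and we cannot exclude that some steps coincide with his.

### 6.2 Comparisons with elimination and d-separation arguments

Jensen *et al* (1994), building on Shenoy (1992), justify local elimination by induction along an ordering of the variables, with separate cases for random and decision variables. The decision case needs a further lemma, that a marginalized probability potential is constant in the decision.

Lauritzen and Nilsson (2001) use d-separation to identify decisions that have a rule which is best against all choices of the other rules. This yields a counterpart of assertion 1 for a wider class of diagrams. Their decision node then stays in the diagram as a random node, so assertions 2 and 3 need an additional argument. The calculation nearest to ours is in Nilsson and Lauritzen (2000, Theorem 5), where a junction tree message across a subset of $\pi_d$ is shown not to affect the best rule. It also uses the constancy of a marginal in $d$.

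The proof in Section 3.3 fixes a policy and takes no maximum until (3) is established. It therefore never exchanges a maximum with a sum, and it needs neither the constancy lemma nor an induction over mixed eliminations. Its only graphical input is Proposition 1, which is already needed for the tail and the body to be defined.

The individual operations are classical. Moving $G$ outside the sum over $Y$ is the basic step of variable elimination. The quotient $\sum HU/\sum H$, with a convention for zero denominators, appears in Jensen *et al* (1994) and Nilsson and Lauritzen (2000). Summing out childless nodes and optimizing a decision pointwise are the barren node and decision node removals of Shachter (1986). What this paper contributes is their arrangement into the single identity (3).

## 7 Conclusions

The decomposition theorem follows from two facts that hold for every policy. The downstream utility and the evaluation functional have the same mean, and the body carries a marginal of the full distribution. Together they give identity (3), which proves all three assertions with multiple value nodes, overlapping components and zero probabilities allowed. The same identity characterizes all optimal policies and gives the exact loss of any other policy.
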